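\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{enumitem}

\DeclareMathOperator{\dg}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Sharp uniqueness thresholds for port-Hamiltonian systems with a free inertial interface between homogeneous media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two linear first-order port-Hamiltonian systems with constant coefficients share an interval and meet at an interface that moves with subsonic speed. The motion is not prescribed: the displacement port is connected to a smooth passive finite-dimensional system with inertia. We show that solutions of finite energy exist, globally in time below an explicit energy level, and obey the exact power balance. Passivity does not make them unique. To every passive interface law with linear scattering and quadratic force, both analytic in the velocity, a matrix test assigns an exponent $s_*\in\{0,\frac14,\frac12\}$. Initial data in $H^{s_*}$ have only one solution, whereas for $0\le s<s_*$ the data with several solutions are dense in $H^s$. With sufficient boundary damping and exponentially stable interface dynamics, all solutions below the energy level decay exponentially, whether unique or not. For two acoustic waveguides, the exponent is $\frac14$ for an impermeable wall and, apart from exceptional parameters, $\frac12$ for a permeable membrane.
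\end{abstract}

\end{frontmatter}

\section{Introduction}

A port-Hamiltonian model records the energy of a system and the ports through which power enters or leaves. For linear conservation laws on an interval, this information also decides well-posedness: a full set of boundary conditions that supplies no power yields a contraction semigroup \cite{LZM,JZ}. Well-posedness in the energy space persists when suitable nonlinear passive controllers are attached at the boundary \cite{RZL}.

Diagne and Maschke \cite{DM} extended the framework to two media separated by a moving interface. The displacement gives rise to a further port, whose variables are the velocity of the interface and a force. Kilian, Maschke, Mironchenko and Wirth \cite{KMMW} characterized contractivity and proved exponential stability for an interface at rest. In \cite{KMMW23} they obtained Kato stability for a prescribed motion in a special case. In the conclusions of \cite{KMMW}, they propose to approach moving interfaces through the passivity of the displacement port and to place dynamical systems at the interface. This raises a basic question. If that port is connected to a passive system, so that the waves move the interface, is the interconnection well-posed?

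\textbf{Contribution.} We answer this question for any number of conservation laws with constant coefficients on each side. The interface is subsonic and has inertia. It scatters waves linearly, experiences a force that is quadratic in the waves, and both laws are analytic in its velocity. The precise assumptions are (A1) and (A2) below. From the force law we compute an exponent $s_*\in\{0,\frac14,\frac12\}$ and prove the following.
\begin{itemize}
\item Every state of finite energy has a solution. Below an energy level $E_*$ that confines the interface, solutions are global (Theorem~\ref{thm:ex}).
\item For data in $H^{s_*}$, the solution is unique among all solutions of finite energy (Theorem~\ref{thm:uniq}).
\item For $0\le s<s_*$, the data from which two different interface motions start are dense in $H^s$ (Theorem~\ref{thm:non}). Both solutions satisfy the exact power balance, and on a short time interval both are strong limits of smooth solutions.
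\item Boundary damping and exponentially stable interface dynamics give exponential decay of all solutions with energy below $E_*$ (Theorem~\ref{thm:stab}).
\end{itemize}
Thus, below $E_*$, the interconnection is well-posed in the energy space if and only if $s_*=0$. The exponent does not depend on the finite-dimensional system, so no choice of mass, stiffness or friction restores uniqueness.

The values of $s_*$ have a heuristic explanation. Two pulses of length $h$ that are bounded in $H^s$ can carry the energy $\varepsilon=h^{2s}$. Displacing the interface by $h$ changes the relative timing with which they hit it. If they interfere, the velocity they impart changes by an amount of order $\varepsilon$. If they do not, the order of arrival may still matter, because the first pulse alters the velocity with which the second is met. This effect has size $\varepsilon^2$. The displacement is amplified when the change in velocity is much larger than $h$, that is, for $s<\frac12$ and $s<\frac14$, respectively.

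One-dimensional hyperbolic free boundary problems are well understood for regular data, even for quasilinear equations; see Li and Yu \cite{LY} for $\mathcal C^1$ solutions and Iguchi and Lannes \cite{IL} for $H^2$ solutions. Existence and uniqueness for a load moving on a string are proved in \cite{DA}, and for a particle in a scalar field with small smooth radiation in \cite{FLT}. For dynamic peeling, where a single wave reaches the front, they are proved in \cite{DLN}. As in \cite{DLN}, we use characteristics to obtain an ordinary differential equation. That transversality can replace Lipschitz continuity in such equations is an idea of Bressan \cite{Br}. For $s_*=0$ we use the transformation of Doss and Sussmann \cite{Do,Su}. Our counterexamples use oscillations on shrinking time intervals and a Lie bracket, in the spirit of Davie's examples for rough differential equations \cite{Da}. To our knowledge, neither the failure of uniqueness for a passive inertial interface nor the thresholds have been established before.

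\textbf{Structure of the paper.} Section~\ref{sec:model} describes the model and derives its power balance. Section~\ref{sec:ex} treats existence. Section~\ref{sec:uniq} defines $s_*$ and proves uniqueness, and Section~\ref{sec:non} shows that $s_*$ is sharp. Exponential stability is the subject of Section~\ref{sec:stab}. Section~\ref{sec:example} computes $s_*$ for acoustic waveguides, and Section~\ref{sec:concl} lists what remains open.

\paragraph*{Notation}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_p$ for the $L^p$ norm. On an interval, $H^s$ consists of the restrictions of functions in $H^s(\R)$. A function is piecewise $H^{1/2}$ if it is of class $H^{1/2}$ on each interval of a finite partition. Smooth means $\mathcal C^\infty$. The letter $K$ denotes positive constants that may change from line to line.

\section{Port-Hamiltonian Systems with a Free Interface}
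\label{sec:model}

\subsection{Model Description}

Let $P_1\in\R^{n\times n}$ be symmetric and invertible, and let $\cQ^\pm\in\R^{n\times n}$ be symmetric and positive definite. The interface has position $l(t)\in(a,b)$ and velocity $v=\dot l$. The state $x(t)\in X:=L^2([a,b],\R^n)$ obeys
\begin{equation}\label{eq:pde}
\begin{aligned}
\partial_t x&=P_1\partial_z(\cQ^-x), && a<z<l(t),\\
\partial_t x&=P_1\partial_z(\cQ^+x), && l(t)<z<b.
\end{aligned}
\end{equation}
On the respective sides, the flux is $\cN:=-P_1\cQ^\pm x$ and the energy density is $\mathcal H:=\frac12x^\top\cQ^\pm x$. The Hamiltonian is $H(x,l):=\int_a^b\mathcal H\,dz$.

Fix one side. The matrix $-P_1\cQ^\pm$ is self-adjoint for the inner product given by $\cQ^\pm$. It therefore has real eigenvalues $\lambda_k\ne0$ and eigenvectors $q_k$ with $\frac12q_k^\top\cQ^\pm q_j=|\lambda_k|\delta_{kj}$. Expanding $\cN=\sum_kw_kq_k$, we obtain
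\begin{equation}\label{eq:waves}
\partial_tw_k+\lambda_k\partial_zw_k=0,\qquad x=\sum_k\frac{w_k}{\lambda_k}q_k,\qquad \mathcal H=\sum_k\frac{w_k^2}{|\lambda_k|}.
\end{equation}
By Sylvester's law of inertia, both sides have the same number of positive eigenvalues. Hence $n$ of the $2n$ waves travel towards an interface at rest. We call them \emph{incoming} and denote them by $u_1,\dots,u_n$, with velocities $c_1,\dots,c_n$. The other waves $y_1,\dots,y_n$, with velocities $d_1,\dots,d_n$, are \emph{outgoing}. Put $C:=\dg(c_i)$ and $D:=\dg(d_j)$.

Let $z_i,z_j'\in\{a,b\}$ be the end points on the side of $u_i$ and $y_j$, respectively. The values of the waves at these points form vectors $u_\partial,y_\partial\in\R^n$. Their values at the interface form vectors $u_I,y_I\in\R^n$.

\subsection{Boundary and Interface Conditions}

The power entering through the boundary is $|u_\partial|^2-|y_\partial|^2$. An $n$-dimensional subspace on which this form is nonpositive is the graph of a contraction. The passive boundary conditions of \cite{JZ,KMMW} therefore read
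\begin{equation}\label{eq:bc}
u_\partial=Ry_\partial,\qquad |R|\le1.
\end{equation}
At the interface we prescribe the scattered waves and the force $e_l$ exerted on the interface:
\begin{equation}\label{eq:ic}
y_I=S(v)u_I,\qquad e_l=u_I^\top F(v)u_I.
\end{equation}
The displacement port $(v,e_l)$ is connected to the system
\begin{equation}\label{eq:ode}
\dot\zeta=G(\zeta)+B(\zeta)e_l,\qquad l=\zeta_1.
\end{equation}
The following assumptions are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item $\cV$ is a bounded open interval that contains $0$ and none of the $c_i,d_j$. The maps $S,F\colon\cV\to\R^{n\times n}$ are real analytic, $F=F^\top$, and
\[
\Gamma(v):=I-vC^{-1}-S(v)^\top(I-vD^{-1})S(v)-vF(v)\ge0,\quad v\in\cV.
\]
\item $\cZ\subset(a,b)\times\R^{m-1}$ is open, and $G,B\colon\cZ\to\R^m$ and $H_I\colon\cZ\to[0,\infty)$ are smooth. We have $B_1=0$, the function $V:=G_1$ takes values in $\cV$, and on all of $\cZ$
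\[
\nabla H_I^\top B=V,\qquad \nabla H_I^\top G\le0,\qquad \mu:=\nabla V^\top B\ne0.
\]
\end{enumerate}
The inequality in (A1) says that the interface creates no energy. By (A2), $v=V(\zeta)$, the system \eqref{eq:ode} is passive from $e_l$ to $v$, and it has the effective mass $1/\mu$. The basic example is
\begin{equation}\label{eq:msd}
m_0\ddot l+d_0\dot l+k_0(l-l_*)=e_l,\qquad H_I=\tfrac12m_0v^2+\tfrac12k_0(l-l_*)^2,
\end{equation}
with $m_0>0$, $d_0,k_0\ge0$, $l_*\in(a,b)$ and $\cZ=(a,b)\times\cV$.

A passive linear condition at a stationary interface has the form $y_I=S_0u_I$ with $|S_0|\le1$. It has two natural extensions to a moving interface, and both satisfy (A1). The \emph{fixed-frame law} imposes it on the fluxes $\cN$, as in \cite{KMMW23}:
\begin{equation}\label{eq:fixed}
S=S_0,\qquad F=S_0^\top D^{-1}S_0-C^{-1},\qquad \Gamma=I-S_0^\top S_0.
\end{equation}
By \eqref{eq:waves}, $e_l=\mathcal H(l^+)-\mathcal H(l^-)$, which is the port variable of \cite{DM,KMMW23}.

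The \emph{co-moving law} imposes the condition on $\cN-vx$, the flux that occurs in the Rankine--Hugoniot relations. With $L(v):=I-vC^{-1}$, it reads
\begin{equation}\label{eq:comoving}
\begin{gathered}
S=(I-vD^{-1})^{-1}S_0L,\qquad F=LML,\\
M(v):=(C-vI)^{-1}-S_0^\top(D-vI)^{-1}S_0.
\end{gathered}
\end{equation}
The identity $(1-v/c)^{-1}=1+v/(c-v)$ gives $\Gamma=L(I-S_0^\top S_0)L$. Here $e_l=\Pi(l^-)-\Pi(l^+)$, where $\Pi=\frac12x^\top(\cQ^\pm+vP_1^{-1})x$ is the radiation pressure.

\subsection{Solutions and the Balance Equation}

The state space is $\cX:=X\times\cZ$, and the total energy is the continuous function $E(x,\zeta):=H(x,l)+H_I(\zeta)$.

Let $l\in\mathcal C^1([0,T],(a,b))$ have velocities in $\cV$, and let $x\in\mathcal C([0,T],X)$ satisfy \eqref{eq:pde} in the sense of distributions. The functions
\[
\xi_i(t):=t-l(t)/c_i,\qquad \eta_j(t):=t-l(t)/d_j
\]
have positive derivatives, so a characteristic meets each subdomain in at most one segment. Hence there are \emph{profiles} $f_i,g_j$ with
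\[
u_i(z,t)=f_i(t-z/c_i),\qquad y_j(z,t)=g_j(t-z/d_j).
\]
By continuity, this holds for every $t$ and almost every $z$. From \eqref{eq:waves},
\begin{equation}\label{eq:H}
H(x(t),l(t))=\sum_i\int_{\xi_i(t)}^{t-z_i/c_i}f_i^2+\sum_j\int_{t-z_j'/d_j}^{\eta_j(t)}g_j^2.
\end{equation}
The domain of each profile is covered by finitely many of these intervals of integration. Thus the profiles are square integrable, and the traces $u_\partial,y_\partial,u_I,y_I$ are well defined in $L^2((0,T),\R^n)$.

A \emph{solution} on $[0,T]$ is a pair $(x,\zeta)\in\mathcal C([0,T],\cX)$ such that $\zeta$ is absolutely continuous, $\dot l=V(\zeta)$, equation \eqref{eq:pde} holds in the sense of distributions, and \eqref{eq:bc}--\eqref{eq:ode} hold almost everywhere.

\begin{lemma}\label{lem:bal}
Along every solution, $E$ is absolutely continuous and
\[
\frac{d}{dt}E=-\big(|y_\partial|^2-|Ry_\partial|^2\big)-u_I^\top\Gamma(v)u_I+\nabla H_I(\zeta)^\top G(\zeta)\le0.
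\]
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:H} gives
\[
\dot H=|u_\partial|^2-|y_\partial|^2-u_I^\top(I-vC^{-1})u_I+y_I^\top(I-vD^{-1})y_I.
\]
By \eqref{eq:ic}, the last two terms equal $-u_I^\top\Gamma(v)u_I-ve_l$. Now add $\dot H_I=\nabla H_I^\top G+ve_l$. \qed
\end{proof}

We set
\[
E_*:=\sup\{E_0\ge0\mid \{H_I\le E_0\}\text{ is compact}\},\qquad \cX_*:=\{E<E_*\},
\]
with $\sup\emptyset:=0$. The set $\cX_*$ is open. By Lemma~\ref{lem:bal}, a solution starting in it keeps $\zeta$ in a compact subset of $\cZ$. For \eqref{eq:msd},
\[
E_*=\tfrac12\min\big\{k_0\dist(l_*,\{a,b\})^2,\ m_0\dist(0,\partial\cV)^2\big\}.
\]

\section{Existence of Finite Energy Solutions}
\label{sec:ex}

\subsection{A Reformulation as an Ordinary Differential Equation}

Let $c_*$ be an upper bound for all $|c_i|$, $|d_j|$ and $|v|$, $v\in\cV$. Put $T_0(l):=\dist(l,\{a,b\})/(2c_*)$. An initial state $(x_0,\zeta_0)$ with interface position $l_0$ determines the profiles on the intervals in \eqref{eq:H} for $t=0$. We call these parts, extended by zero, the \emph{initial profiles}.

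\begin{lemma}\label{lem:red}
Let $T\le T_0(l_0)$, and let $f_i$ be the incoming initial profiles. The map $(x,\zeta)\mapsto\zeta$ is a bijection from the solutions on $[0,T]$ with initial state $(x_0,\zeta_0)$ onto the absolutely continuous $\zeta\colon[0,T]\to\cZ$ with $\zeta(0)=\zeta_0$ and
\begin{subequations}\label{eq:red}
\begin{align}
\dot\zeta&=G(\zeta)+B(\zeta)\,u^\top F(V(\zeta))u,\label{eq:reda}\\
u_i(t)&=f_i(t-\zeta_1(t)/c_i).\label{eq:redb}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
For $t\le T$ we have $\xi_i(t)-\xi_i(0)\le2c_*t/|c_i|\le|l_0-z_i|/|c_i|$ and $t\le|l_0-z_j'|/|d_j|$. The right-hand sides are the lengths of the initial intervals. So $u_I$ and $y_\partial$ are read off from the initial profiles, and \eqref{eq:ode} becomes \eqref{eq:red}. The remaining conditions are
\begin{equation}\label{eq:new}
f_i(t-z_i/c_i)=(Ry_\partial(t))_i,\qquad g_j(\eta_j(t))=\big(S(v(t))u_I(t)\big)_j.
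\end{equation}
Given $\zeta$, they define the remaining parts of the profiles uniquely as $L^2$ functions. The resulting $x$ is continuous in $X$ because translations are continuous in $L^2$. \qed
\end{proof}

For a \emph{given} $u\in L^2$, the right-hand side of \eqref{eq:reda} is locally Lipschitz in $\zeta$ with the integrable constant $K(1+|u(t)|^2)$. By the Carath\'eodory theorem and Gr\"onwall's lemma, \eqref{eq:reda} alone has unique local solutions that depend continuously on $u\in L^2$. All difficulties come from the feedback \eqref{eq:redb}.

Call a Lipschitz map $\xi\colon\R\to\R$ a \emph{time change} if $K^{-1}\le\dot\xi\le K$ almost everywhere. We always extend $l$ by constants outside its interval of definition. Then $\xi_i$, $\eta_j$ and their inverses are time changes, with a common constant as long as $v$ stays in a compact subset of $\cV$.

\begin{lemma}\label{lem:tc}
\begin{enumerate}[label=(\roman*)]
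\item Composition with a time change is bounded on $L^p(\R)$, on $H^s(\R)$ for $0\le s\le1$, and on the H\"older spaces of exponent $s<1$. The bounds are uniform for time changes with a common constant.
\item If such time changes $\xi^k$ converge uniformly to $\xi$, and $f^k\to f$ in $L^2(\R)$, then $f^k\circ\xi^k\to f\circ\xi$ in $L^2(\R)$.
\item Multiplication by $\omega\in H^1(\R)$ is bounded on $H^{1/2}(\R)$. For $p,q\in H^1(\R)$,
\[
\Big|\int_\R\omega\,p\,\dot q\,dt\Big|\le K\|\omega\|_{H^1}\|p\|_{H^{1/2}}\|q\|_{H^{1/2}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (i) is immediate for $L^p$, $H^1$ and the H\"older spaces, and follows for $H^s$ by interpolation. Assertion (ii) is clear if $f^k=f$ is continuous with compact support, and follows in general from (i) and density. Multiplication by $\omega$ has norm at most $K\|\omega\|_{H^1}$ on $L^2$ and on $H^1$, hence on $H^{1/2}$. By Plancherel's theorem, the integral in (iii) is at most $\|\omega p\|_{H^{1/2}}\|q\|_{H^{1/2}}$. \qed
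\end{proof}

\subsection{Compactness and Existence}

\begin{lemma}\label{lem:comp}
Let $(x^k,\zeta^k)$ be solutions on $[0,T]$ whose initial states converge, and let all $\zeta^k$ take values in one compact set $\cK\subset\cZ$. Then a subsequence converges in $\mathcal C([0,T],\cX)$ to a solution.
\end{lemma}

\begin{proof}
Proceeding in finitely many steps, we may assume $T\le\min_{\cK}T_0$. The initial profiles converge in $L^2(\R)$, so their squares are uniformly integrable. By \eqref{eq:red}, for $t<t'$,
\begin{equation}\label{eq:equi}
|\zeta^k(t')-\zeta^k(t)|\le K(t'-t)+K\sum_i\int_{\xi_i^k(t)}^{\xi_i^k(t')}|f_i^k|^2.
\end{equation}
Hence the $\zeta^k$ are equicontinuous, and a subsequence converges uniformly to some $\zeta$. By Lemma~\ref{lem:tc}(ii), the traces $u_I^k$ converge in $L^2$ and $\zeta$ solves \eqref{eq:red}. The same lemma, applied to \eqref{eq:new} and the inverses of $\eta_j^k$, shows that the complete profiles, extended by zero, converge in $L^2(\R)$. Since also $l^k\to l$ uniformly, $x^k(t)$ converges in $X$ uniformly in $t$. \qed
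\end{proof}

\begin{theorem}\label{thm:ex}
Let (A1) and (A2) hold. Every initial state in $\cX$ has a solution on some interval $[0,T]$, $T>0$. Every solution starting in $\cX_*$ can be extended to $[0,\infty)$.
\end{theorem}

\begin{proof}
Approximate the $f_i$ in $L^2(\R)$ by test functions $f_i^k$, and let $\zeta^k$ be the classical solutions of the corresponding equations \eqref{eq:red}. Estimate \eqref{eq:equi} holds while $\zeta^k$ stays in a fixed closed ball in $\cZ$ around $\zeta_0$. It shows that all $\zeta^k$ stay there up to a common time $T\in(0,T_0(l_0)]$. As above, a subsequence converges to a solution of \eqref{eq:red}, and Lemma~\ref{lem:red} applies.

A solution starting in $\cX_*$ has a maximal extension, defined on some $[0,T)$, and $\zeta$ stays in a compact set $\cK$. Suppose $T<\infty$, and apply Lemma~\ref{lem:red} from a time $t_0<T$ with $T-t_0\le\min_\cK T_0$. Then $\dot\zeta\in L^1(t_0,T)$, so the solution extends to $[0,T]$. By the first part it extends further, a contradiction. \qed
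\end{proof}

The next result shows that our notion of solution cannot be narrowed by any condition that holds for smooth solutions and is preserved under strong limits.

\begin{proposition}\label{prop:smooth}
Every solution on $[0,T]$ with $T\le T_0(l_0)$ is the limit in $\mathcal C([0,T],\cX)$ of solutions that have smooth initial data and are smooth on both sides of a smooth interface path.
\end{proposition}

\begin{proof}
Choose test functions $u^k$ on $(0,T)$ with $u^k\to u_I$ in $L^2$. For large $k$, the solution $\zeta^k$ of \eqref{eq:reda} with $u=u^k$ and $\zeta^k(0)=\zeta_0$ exists on $[0,T]$ and is smooth. Moreover, $\zeta^k\to\zeta$ uniformly.

On $[\xi_i^k(0),\xi_i^k(T)]$, define the initial profile $f_i^k:=u_i^k\circ(\xi_i^k)^{-1}$. On the rest of the initial interval, let $f_i^k$ be a test function within $L^2$ distance $1/k$ of $f_i$. Approximate the outgoing initial profiles by test functions as well. Then $\zeta^k$ solves \eqref{eq:red}, and by \eqref{eq:new} all profiles are smooth. The initial profiles converge by Lemma~\ref{lem:tc}(ii), and $x^k\to x$ follows as in Lemma~\ref{lem:comp}. \qed
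\end{proof}

\section{Uniqueness at the Threshold}
\label{sec:uniq}

For an eigenvector $\nu$ of $C$ with eigenvalue $c$, define
\[
\chi_\nu(v):=\frac{\nu^\top F(v)\nu}{1-v/c},\qquad v\in\cV.
\]
If $|\nu|=1$, this is the momentum that the wave $\nu$ delivers per unit of incident energy. The \emph{threshold} $s_*$ and the class $Y$ are defined as follows.
\begin{itemize}
\item If $F(v)C\ne CF(v)$ for some $v\in\cV$, then $s_*:=\frac12$, and $Y$ is the set of piecewise $H^{1/2}$ functions in $X$.
\item If $FC\equiv CF$ and there are eigenvectors $\nu,\tilde\nu$ for different eigenvalues such that $\chi_\nu$ and $\chi_{\tilde\nu}$ are linearly independent functions, then $s_*:=\frac14$ and $Y:=L^4([a,b],\R^n)$.
\item Otherwise, $s_*:=0$ and $Y:=X$.
\end{itemize}
In all cases $H^{s_*}\subset Y$; for $s_*=\frac14$ this is the Sobolev embedding. Note that $FC\equiv CF$ means $F_{ij}\equiv0$ whenever $c_i\ne c_j$.

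The main step for $s_*>0$ is a Lipschitz estimate for the force as a function of the path. Given paths $l^0,l^1$, we write $\delta l:=l^1-l^0$, and likewise for other quantities. We put $l^\theta:=l^0+\theta\,\delta l$ and
\[
e^\theta:=u^\top F(\dot l^\theta)u,\qquad\text{where } u_i(t)=f_i(t-l^\theta(t)/c_i).
\]

\begin{lemma}\label{lem:force}
Let $T_1\le1$, and let $l^0,l^1\in H^2(0,T_1)$ satisfy $l^0(0)=l^1(0)$ and have velocities in $\cV$ on $[0,T_1]$. Assume that all $f_i\in H^{1/2}(\R)$, or that all $f_i\in L^4(\R)$ and $FC\equiv CF$. Then there is $K$ such that, for all $T\le T_1$ and all $\psi\in H^1(0,T)$ with $\psi(T)=0$,
\[
\Big|\int_0^T\psi\,(e^1-e^0)\,dt\Big|\le K\sqrt T\,\|\dot\psi\|_{L^2(0,T)}\|\delta v\|_{L^2(0,T)}.
\]
\end{lemma}

\begin{proof}
The constant obtained below depends on the $f_i$ only through their norms in $H^{1/2}$ or $L^4$, respectively. By density we may therefore assume that they are test functions. Write $v=\dot l^\theta$. Since $\partial_\theta u_i=-\delta l\,\dot u_i/(c_i-v)$, we have
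\begin{equation}\label{eq:dtheta}
\int_0^T\psi\,\partial_\theta e^\theta\,dt=\int_0^T\psi\,\delta v\,u^\top F'(v)u\,dt-2\int_0^T\dot u^\top\omega u\,dt,
\end{equation}
where $\omega:=\psi\,\delta l\,(C-vI)^{-1}F(v)$.

Put $A:=\sqrt T\|\dot\psi\|_2\|\delta v\|_2$. We have $\|\psi\|_\infty\le\sqrt T\|\dot\psi\|_2$ and $\|\delta l\|_\infty\le\sqrt T\|\delta v\|_2$. Also $\|u\|_4\le K$ uniformly in $\theta\in[0,1]$, by Lemma~\ref{lem:tc}(i) and $H^{1/2}\subset L^4$. Hence the first term on the right of \eqref{eq:dtheta} is at most $KA$ in absolute value.

The matrix $\omega$ vanishes at $0$ and at $T$. Since $\dot v$ is bounded in $L^2$, the product rule gives $\|\omega\|_{H^1}\le KA$. If $FC\equiv CF$, then $\omega$ is symmetric, and
\[
\Big|2\int_0^T\dot u^\top\omega u\,dt\Big|=\Big|\int_0^Tu^\top\dot\omega u\,dt\Big|\le\|\dot\omega\|_2\|u\|_4^2\le KA.
\]
If $f_i\in H^{1/2}(\R)$, extend $\omega$ by zero. The same bound then follows from Lemma~\ref{lem:tc}(i) and (iii). It remains to integrate over $\theta$. \qed
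\end{proof}

\begin{lemma}\label{lem:local}
If $x_0\in Y$, then any two solutions $\zeta^0,\zeta^1$ of \eqref{eq:red} with initial value $\zeta_0$ agree on some interval $[0,T]$, $T>0$.
\end{lemma}

\begin{proof}
\emph{The case $s_*>0$.} The profiles are in $L^4$. Hence $e^0,e^1,\dot\zeta^0,\dot\zeta^1\in L^2$ and $l^0,l^1\in H^2$. If $s_*=\frac12$, only one $H^{1/2}$ piece of each $f_i$ enters \eqref{eq:red} on a short interval $[0,T_1]$, so we may assume $f_i\in H^{1/2}(\R)$. Thus Lemma~\ref{lem:force} is available for both values of $s_*$.

Let $\Delta:=\|\delta\zeta\|_{L^2(0,T)}$, $\Psi(t):=\int_t^T\delta\zeta$ and $\psi:=\Psi^\top B(\zeta^0)$. Then $\|\Psi\|_\infty\le\sqrt T\Delta$ and $\|\dot\psi\|_2+\|\delta v\|_2\le K\Delta$. Integration by parts gives
\[
\Delta^2=\int_0^T\Psi^\top\delta\dot\zeta\,dt=\int_0^T\Psi^\top(\delta G+e^1\,\delta B)\,dt+\int_0^T\psi\,(e^1-e^0)\,dt.
\]
Both integrals on the right are at most $K\sqrt T\Delta^2$, the first by the Cauchy--Schwarz inequality and the second by Lemma~\ref{lem:force}. As $K$ does not depend on $T$, we get $\Delta=0$ for small $T$.

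\emph{The case $s_*=0$.} Suppose first that $F$ vanishes identically on all eigenspaces of $C$ except possibly the one for an eigenvalue $c$. Taking $\xi=t-l/c$ as the independent variable turns \eqref{eq:red} into
\[
\frac{d\zeta}{d\xi}=\frac{1}{1-V(\zeta)/c}\Big(G(\zeta)+B(\zeta)\sum_{c_i=c_j=c}F_{ij}(V(\zeta))f_i(\xi)f_j(\xi)\Big).
\]
This equation has an integrable Lipschitz constant, so its solution is unique. The time is recovered from $t=\xi+\zeta_1/c$.

Otherwise there are nonzero functions $\chi_\nu,\chi_{\tilde\nu}$ that belong to different eigenvalues. Since $s_*=0$, they are proportional. The eigenvalue of any further eigenvector differs from one of these two, so its function is also a multiple of $\chi:=\chi_\nu$. By polarization, $F_{ij}(v)=\gamma_{ij}(1-v/c_i)\chi(v)$ for $c_i=c_j$, with constants $\gamma_{ij}$. Therefore
\[
\dot\zeta=G(\zeta)+\chi(V(\zeta))B(\zeta)\,\dot\Theta,\qquad \Theta(t):=\sum_{c_i=c_j}\gamma_{ij}\int_{\xi_i(0)}^{\xi_i(t)}f_if_j.
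\]
For the two solutions, $|\delta\Theta|\le Kh\,|\delta l|$, where
\[
h(t):=\sum_i\int_0^1f_i(t-l^\theta(t)/c_i)^2\,d\theta
\]
is integrable by Lemma~\ref{lem:tc}(i).

Let $\Phi$ be the flow of a smooth compactly supported vector field that equals $\chi(V)B$ near both trajectories. Then $p:=\Phi_{-\Theta}(\zeta)$ satisfies $\dot p=\mathrm D\Phi_{-\Theta}(\zeta)G(\zeta)$. From $\zeta=\Phi_\Theta(p)$ we get $|\delta\zeta|\le K(|\delta p|+|\delta\Theta|)$, and hence
\[
|\delta\dot p|+|\delta\dot l|\le K(|\delta\Theta|+|\delta\zeta|)\le K(1+h)(|\delta p|+|\delta l|).
\]
Gr\"onwall's lemma yields $\delta p=0$ and $\delta l=0$, so $\delta\zeta=0$. \qed
\end{proof}

\begin{theorem}\label{thm:uniq}
Let (A1) and (A2) hold, let $\zeta_0\in\cZ$, and let $x_0\in Y$, for instance $x_0\in H^{s_*}$. On any interval $[0,T]$ there is at most one solution with initial state $(x_0,\zeta_0)$, and it satisfies $x(t)\in Y$ for all $t$.

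If moreover $(x_0,\zeta_0)\in\cX_*$, then every sequence of solutions on $[0,T]$ whose initial states converge to $(x_0,\zeta_0)$ in $\cX$ converges to this solution in $\mathcal C([0,T],\cX)$.
\end{theorem}

\begin{proof}
We first show that every solution stays in $Y$. Only $s_*>0$ needs an argument. For $T\le T_0(l_0)$, equation \eqref{eq:red} gives $\dot\zeta\in L^2$, hence $S(v)\in H^1(0,T)$. Both $L^4$ and the piecewise $H^{1/2}$ functions are stable under linear combinations, restriction and concatenation. By Lemma~\ref{lem:tc}, they are also stable under time changes and multiplication by $H^1$ functions. So \eqref{eq:new} shows that $x(t)\in Y$. Finitely many such steps cover any compact interval of existence.

Now let $t_0$ be the largest time up to which two solutions agree. Since $x(t_0)\in Y$, Lemmas~\ref{lem:red} and \ref{lem:local} exclude $t_0<T$.

For the last assertion, the initial energies are eventually bounded by some $E_0<E_*$. By Lemmas~\ref{lem:bal} and \ref{lem:comp}, every subsequence has a further subsequence converging to a solution with initial state $(x_0,\zeta_0)$. There is only one such solution. \qed
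\end{proof}

The theorem requires no compatibility conditions at the boundary or at the interface.

\section{Loss of Uniqueness below the Threshold}
\label{sec:non}

In this section $s_*>0$. We send two trains of wave packets to the interface, arriving at times $t_k\downarrow0$. Each pair of packets will turn a tiny displacement from a reference path into a larger one, on which the next pair acts.

\subsection{The Incident Waves}

An orthogonal change of basis within an eigenspace of $C$ amounts to another choice of the vectors $q_k$. After such changes and a renumbering, $c_1\ne c_2$ and one of the following holds, where $\chi_i(v):=F_{ii}(v)/(1-v/c_i)$.
\begin{description}
\item[Case I ($s_*=\frac12$).] The function $\beta:=2F_{12}$ does not vanish identically.
\item[Case II ($s_*=\frac14$).] We have $F_{12}\equiv0$, and $\chi_1,\chi_2$ are linearly independent. By analyticity, $\beta:=\chi_1\chi_2'-\chi_1'\chi_2$ does not vanish identically.
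\end{description}
The zeros of $\beta$ are isolated and $\nabla V\ne0$. Hence the points $\zeta_0\in\cZ$ with $\beta_0:=\beta(V(\zeta_0))\ne0$ are dense. Fix such a point and a closed ball $\cK\subset\cZ$ around it. Put
\begin{gather*}
v_0:=V(\zeta_0),\qquad \mu_0:=\mu(\zeta_0),\qquad B_0:=B(\zeta_0)/\mu_0,\\
\alpha_i:=1-\frac{v_0}{c_i},\qquad \gamma:=\Big|\frac1{c_1-v_0}-\frac1{c_2-v_0}\Big|>0.
\end{gather*}
The scales of time, velocity and displacement are
\[
t_k:=2^{-k},\qquad \kappa_k:=2^{-k^2},\qquad h_k:=\kappa_{k+1}t_{k+1}=2^{-3k-2}\kappa_k.
\]
Let $\psi$ be a test function on $(\frac13,\frac23)$ with $\|\psi\|_2=1$. In Case I, define
\begin{gather*}
L_k:=2^{-4k},\qquad \varepsilon_k:=\frac{\kappa_k}{|\mu_0\beta_0|},\\
\varphi_k(t):=\Big(\frac{2\varepsilon_k}{L_k}\Big)^{1/2}\psi\Big(\frac{t-t_k}{L_k}\Big)\cos\frac{2t}{\gamma h_k}.
\end{gather*}
In Case II, define
\begin{gather*}
L_k:=\kappa_k,\qquad \varepsilon_k:=\Big(\frac{2\kappa_k}{\alpha_1\alpha_2\mu_0^2|\beta_0|}\Big)^{1/2},\\
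\varphi_k(t):=\Big(\frac{k\varepsilon_k}{h_k}\Big)^{1/2}\psi\Big(\frac{k(t-t_k-L_k/2)}{h_k}\Big).
\end{gather*}
In both cases, $\varphi_k$ is supported in the middle third of $J_k:=[t_k,t_k+L_k]$, and as $k\to\infty$,
\begin{equation}\label{eq:scales}
\begin{gathered}
\|\varphi_k\|_2^2=O(\varepsilon_k),\qquad \kappa_{k+1}=o(\kappa_k),\qquad \kappa_k=O(\varepsilon_k),\\
\varepsilon_kL_k=o(h_k),\qquad h_k=o(L_k),\qquad L_k=o(t_k).
\end{gathered}
\end{equation}
In both cases, $\varepsilon_k^{1/2}$ is a constant multiple of $\kappa_k^{s_*}$. Interpolating between $L^2$ and $H^1$, we obtain for $0\le s<s_*$
\begin{equation}\label{eq:norm}
\|\varphi_k\|_{H^s}\le K\varepsilon_k^{1/2}(k/h_k)^s=2^{-(s_*-s)k^2+O(k)}.
\end{equation}
In Case I, the H\"older norm of exponent $s$ is at most $K(\varepsilon_k/L_k)^{1/2}h_k^{-s}$, which has the same form.

For a large integer $N$, let $\varphi:=\sum_{k\ge N}\varphi_k$. The \emph{reference path} $\bar\zeta$ is the solution of \eqref{eq:reda} with $u=(\varphi,\varphi,0,\dots,0)^\top$ and $\bar\zeta(0)=\zeta_0$. While it stays in $\cK$,
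\begin{equation}\label{eq:ref}
|\bar\zeta(t)-\zeta_0|\le K\Big(t_{k-1}+\sum_{j\ge k}\varepsilon_j\Big),\qquad t\le t_{k-1},\quad k\ge N.
\end{equation}
For large $N$ it therefore exists on $[0,t_{N-1}]$, and it is smooth for $t>0$. With $\bar\xi_i(t):=t-\bar l(t)/c_i$, define
\begin{equation}\label{eq:prof}
f_i:=\varphi\circ\bar\xi_i^{-1}\quad(i=1,2),\qquad f_i:=0\quad(i>2).
\end{equation}
By construction, $\bar\zeta$ solves \eqref{eq:red} with these profiles.

\subsection{Amplification of a Displacement}

For another path $\zeta$, write $\delta\zeta:=\zeta-\bar\zeta$. We say that $\zeta$ is \emph{separated at $t_k$} if
\begin{equation}\label{eq:sep}
0.9\,h_k\le|\delta l(t_k)|\le2.1\,h_k,\qquad |\delta\zeta(t_k)|\le(3|B_0|+1)\,\kappa_{k+1}.
\end{equation}
From now on, $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$. They are uniform in $N\le k$ and in all values $\zeta(t_k)$ that satisfy \eqref{eq:sep}.

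\begin{lemma}\label{lem:amp}
If $N$ is large enough, the following holds for all $k\ge N$. A solution of \eqref{eq:red}, \eqref{eq:prof} that starts at time $t_k$ and is separated there exists on $[t_k,t_{k-1}]$. On this interval it stays in $\cK$ and satisfies $\zeta=\zeta_0+o(1)$. It is separated at $t_{k-1}$.
\end{lemma}

\begin{proof}
Put $\sigma_i:=\bar\xi_i^{-1}\circ\xi_i$ for $i=1,2$, so that $u_i=\varphi\circ\sigma_i$. While $\zeta\in\cK$, we have $K^{-1}\le\dot\sigma_i\le K$ and
\begin{equation}\label{eq:sigma}
\bar\xi_i(\sigma_i(t))-\bar\xi_i(t)=-\delta l(t)/c_i,\qquad\text{hence}\qquad |\sigma_i(t)-t|\le K|\delta l(t)|.
\end{equation}
In particular, $\sigma_i\ge t_{k+1}$ for $t\ge t_k$. In this region the right-hand side of \eqref{eq:red} is smooth, so the solution can be continued as long as it stays in $\cK$.

\emph{Step 1: the displacement is almost constant on $J_k$.} As long as $t\in J_k$, $\zeta\in\cK$ and $|\delta l|\le3h_k$, only the packet $\varphi_k$ is met, by \eqref{eq:scales} and \eqref{eq:sigma}. The integral of $|e_l|$ is then $O(\varepsilon_k)$ for both paths. Gr\"onwall's lemma gives $\delta\zeta=O(\varepsilon_k)$. Since $\dot l=V(\zeta)$,
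\[
\delta l(t)=\delta l(t_k)+O(\varepsilon_kL_k)=\delta l(t_k)+o(h_k).
\]
Together with \eqref{eq:ref}, these bounds show that the two restrictions are never reached. So the bounds hold on all of $J_k$. The mean value theorem applied to \eqref{eq:sigma} now gives
\begin{equation}\label{eq:shift}
\sigma_i(t)=t+\tau_i+o(h_k),\qquad \tau_i:=-\frac{\delta l(t_k)}{c_i-v_0},\qquad t\in J_k.
\end{equation}
Note that $|\tau_1-\tau_2|=\gamma|\delta l(t_k)|$. As $h_k=o(L_k)$, each $\sigma_i$ crosses the whole support of $\varphi_k$ during $J_k$.

\emph{Step 2: the change of velocity.} We claim that there is $\vartheta$ with
\begin{equation}\label{eq:kick}
\delta\zeta(t_k+L_k)=\vartheta\kappa_kB_0+o(\kappa_k),\qquad 1\le|\vartheta|\le2.
\end{equation}
Both $\delta\zeta(t_k)$ and $\int_{J_k}\delta G\,dt=O(\varepsilon_kL_k)$ are $o(\kappa_k)$. So only the force terms have to be compared.

In Case I, \eqref{eq:shift} gives, uniformly on $J_k$,
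\[
u_i(t)=\Big(\frac{2\varepsilon_k}{L_k}\Big)^{1/2}\Big[\psi\Big(\frac{t-t_k}{L_k}\Big)\cos\frac{2(t+\tau_i)}{\gamma h_k}+o(1)\Big].
\]
We apply the product formula for cosines. After an integration by parts, the oscillating terms contribute $O(\varepsilon_kh_k/L_k)$. Hence
\[
\int_{J_k}u_i^2\,dt=\varepsilon_k+o(\varepsilon_k),\qquad \int_{J_k}u_1u_2\,dt=\varepsilon_k\cos\frac{2\,\delta l(t_k)}{h_k}+o(\varepsilon_k).
\]
For the reference path, the same holds with the cosine replaced by $1$. Freezing the coefficients $B\,F_{ij}(V)$ at $\zeta_0$ causes an error $o(\varepsilon_k)=o(\kappa_k)$. Thus
\[
\delta\zeta(t_k+L_k)=\varepsilon_k\beta_0\Big(\cos\frac{2\,\delta l(t_k)}{h_k}-1\Big)B(\zeta_0)+o(\kappa_k).
\]
By \eqref{eq:sep}, the absolute value of the angle lies in $[1.8,4.2]\subset(\frac\pi2,\frac{3\pi}2)$. The cosine is negative, and \eqref{eq:kick} follows.

In Case II, introduce the vector fields $A_i:=\chi_i(V)B$ and the functions $p_i(t):=\int_{\xi_i(t_k)}^{\xi_i(t)}f_i^2$. Each of the two paths satisfies
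\begin{equation}\label{eq:driven}
\dot\zeta=G(\zeta)+A_1(\zeta)\dot p_1+A_2(\zeta)\dot p_2,
\end{equation}
with its own $p_1,p_2$. Both paths cross the whole $k$-th packet and no other. Therefore the totals $\pi_i:=p_i(t_k+L_k)$ are \emph{exactly} the same for both. Along the reference path, $\dot p_i=(\alpha_i+o(1))\varphi_k^2$, so $\pi_i=(\alpha_i+o(1))\varepsilon_k$.

Since $L_k=O(\varepsilon_k^2)$, equation \eqref{eq:driven} gives
\[
\zeta(t)=\zeta(t_k)+\sum_iA_i(\zeta(t_k))p_i(t)+O(\varepsilon_k^2),\qquad t\in J_k.
\]
We insert this into the Taylor expansions of $A_1,A_2$ in \eqref{eq:driven} and use $\int p_2\,dp_1=\pi_1\pi_2-\int p_1\,dp_2$. This yields
\[
\zeta(t_k+L_k)=\zeta(t_k)+\int_{J_k}G\,dt+\Psi_k+[A_1,A_2]\int_{J_k}p_1\,dp_2+O(\varepsilon_k^3),
\]
where the following vector fields are evaluated at $\zeta(t_k)$:
\begin{align*}
\Psi_k&:=\sum_i\big(\pi_iA_i+\tfrac12\pi_i^2\,\mathrm DA_i\,A_i\big)+\pi_1\pi_2\,\mathrm DA_1\,A_2,\\
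[A_1,A_2]&:=\mathrm DA_2\,A_1-\mathrm DA_1\,A_2=\mu\,\beta(V)B.
\end{align*}
The field $\Psi_k$ is the same for both paths and has Lipschitz constant $O(\varepsilon_k)$. Its contribution to $\delta\zeta$ is thus $o(\kappa_k)$, and also $\varepsilon_k^3=o(\kappa_k)$.

For the reference path, $\int p_1\,dp_2=(\frac12+o(1))\pi_1\pi_2$. For the other path, \eqref{eq:shift} gives $|\sigma_1-\sigma_2|>h_k/k$ on $J_k$, while $\varphi_k$ is supported in an interval of length $h_k/k$. Hence $p_1$ and $p_2$ increase on disjoint time intervals, and $\int p_1\,dp_2$ equals $0$ or $\pi_1\pi_2$. Subtracting, we find
\[
\delta\zeta(t_k+L_k)=\pm\tfrac12\alpha_1\alpha_2\varepsilon_k^2\mu_0\beta_0B(\zeta_0)+o(\kappa_k).
\]
This is \eqref{eq:kick} with $|\vartheta|=1$.

\emph{Step 3: free motion.} Let $t\in[t_k+L_k,t_{k-1}]$. The increasing functions $\sigma_i$ have already passed the support of $\varphi_k$. As long as $\zeta\in\cK$ and $|\delta l|\le3h_{k-1}$, we also have $\sigma_i<t_{k-1}+L_{k-1}/3$, by \eqref{eq:scales} and \eqref{eq:sigma}. So both paths solve $\dot\zeta=G(\zeta)$.

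The interval has length less than $t_k$. Hence \eqref{eq:kick} and Gr\"onwall's lemma give $\delta\zeta(t)=\vartheta\kappa_kB_0+o(\kappa_k)$. Since $\nabla V(\zeta_0)^\top B_0=1$, we obtain $\delta v=(\vartheta+o(1))\kappa_k$ and
\[
\delta l(t)=O(h_k)+(t-t_k-L_k)(\vartheta+o(1))\kappa_k.
\]
Now $h_{k-1}=\kappa_kt_k$ and $h_k=o(h_{k-1})$. Thus the two restrictions are again never reached, and $\delta l(t_{k-1})=(\vartheta+o(1))h_{k-1}$. For large $N$, this gives \eqref{eq:sep} with $k-1$ in place of $k$. \qed
\end{proof}

\begin{theorem}\label{thm:non}
Let (A1) and (A2) hold, and let $0\le s<s_*$. There is a dense set of states $(x_0,\zeta_0)$ in $H^s([a,b],\R^n)\times\cZ$ each of which has two solutions whose interface positions differ at arbitrarily small times.

These $x_0$ belong to $H^\sigma$ for all $\sigma<s_*$. If $s_*=\frac12$, they are also H\"older continuous with every exponent less than $\frac12$.
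\end{theorem}

\begin{proof}
Take $\zeta_0$ as above and $N$ as in Lemma~\ref{lem:amp}. For $j\ge N$, let $\zeta^j$ solve \eqref{eq:red}, \eqref{eq:prof} with
\[
\zeta^j(t_j)=\bar\zeta(t_j)+(h_j,0,\dots,0)^\top.
\]
This path is separated at $t_j$. By Lemma~\ref{lem:amp}, it exists on $[t_j,t_{N-1}]$ and is separated at all $t_k$ with $N\le k\le j$.

On each fixed interval $[t_k,t_{N-1}]$, the $\zeta^j$ stay in a compact region in which the right-hand side of \eqref{eq:red} is smooth. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence converges locally uniformly to a solution $\zeta$ on $(0,t_{N-1}]$. It takes values in $\cK$, is separated at every $t_k$ with $k\ge N$, and tends to $\zeta_0$ as $t\to0$. By Lemma~\ref{lem:tc}(i), the right-hand side of \eqref{eq:red} is integrable along $\zeta$. So $\zeta$ and $\bar\zeta$ both solve \eqref{eq:red} on $[0,t_{N-1}]$ with initial value $\zeta_0$, and $l(t_k)\ne\bar l(t_k)$ for all $k\ge N$.

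Let $q_1,q_2$ be the eigenvectors that belong to the waves $u_1,u_2$, and put
\[
x^N(z):=\sum_{i=1,2}f_i(-z/c_i)\,\frac{q_i}{c_i}.
\]
Since $f_i$ vanishes on $(-\infty,-l_0/c_i]$, each summand is supported on the correct side of $l_0$. If $t_{N-1}\le T_0(l_0)$, then $x^N$ has the incoming initial profiles \eqref{eq:prof}. By \eqref{eq:norm} and Lemma~\ref{lem:tc}(i), it has the asserted regularity, and $x^N\to0$ in $H^s$ as $N\to\infty$.

Let $\hat x$ be smooth and vanish near $l_0$. Such functions are dense in $H^s$ because $s<\frac12$ \cite[Chapter~1, Section~11]{LM}. For large $N$, the waves of $\hat x$ cannot reach the interface before $t_{N-1}$. Then $\zeta$ and $\bar\zeta$ also solve \eqref{eq:red} for $x_0:=\hat x+x^N$, and Lemma~\ref{lem:red} provides the two solutions. As the admissible $\zeta_0$ are dense in $\cZ$, the theorem follows. \qed
\end{proof}

For $s_*=\frac14$, these data lie in $L^p$ for all $p<4$. So $L^4$ is also the exact threshold on the Lebesgue scale.

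\begin{corollary}\label{cor:wp}
Let (A1) and (A2) hold. The states with exactly one global solution form a dense $G_\delta$ subset of $\cX_*$. If $s_*=0$, the solutions define a continuous semiflow on $\cX_*$. If $s_*>0$ and $T>0$, the solution map from smooth data into $\mathcal C([0,T],\cX)$ has no continuous extension to any nonempty open subset of $\cX_*$.
\end{corollary}

\begin{proof}
Let $U_j$ be the interior of the set of states in $\cX_*$ whose solutions on $[0,j]$ form a set of diameter less than $1/j$. By Lemma~\ref{lem:comp}, a state with only one solution lies in every $U_j$. The converse is clear, and $\bigcap_jU_j$ is dense by Theorem~\ref{thm:uniq}. The second assertion follows from Theorems~\ref{thm:ex} and \ref{thm:uniq}.

If $s_*>0$, every nonempty open subset of $\cX_*$ contains a state as in Theorem~\ref{thm:non}. By Proposition~\ref{prop:smooth}, on a short interval each of its two solutions is a limit of solutions with smooth data. This rules out a continuous extension. \qed
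\end{proof}

\section{Exponential Stability}
\label{sec:stab}

Energy methods do not need uniqueness. Fix $0<E_0<E_*$, put $\cK:=\{H_I\le E_0\}$, and assume the following.
\begin{enumerate}[label=(B\arabic*)]
\item There are $\zeta_*\in\cK$ and $K_1,\omega>0$ such that
\[
K_1^{-1}|\zeta-\zeta_*|^2\le H_I(\zeta)\le K_1|\zeta-\zeta_*|^2,\qquad\zeta\in\cK,
\]
and $H_I(\zeta(t))\le K_1e^{-\omega t}H_I(\zeta(0))$ for all solutions of $\dot\zeta=G(\zeta)$ in $\cK$.
\item Either $|R|<1$, or both of the following hold. There is $k>0$ with $|y_\partial|^2-|u_\partial|^2\ge k|x(b)|^2$ for all boundary values satisfying \eqref{eq:bc}. For each $v\in\cV$, the relations $y_I=S(v)u_I$ and $x(l^+)=0$ imply $x(l^-)=0$.
\end{enumerate}
Assumption (B1) holds for \eqref{eq:msd} with $d_0,k_0>0$. The alternatives in (B2) correspond to the two-sided and one-sided damping conditions of \cite{KMMW}. As there and in \cite[Chapter~9]{JZ}, the proof bounds the energy by traces.

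\begin{theorem}\label{thm:stab}
Let (A1), (A2), (B1) and (B2) hold. There are $K,\alpha>0$ such that every solution with $E(0)\le E_0$ satisfies $E(t)\le Ke^{-\alpha t}E(0)$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Let $\tau$ be the time in which the slowest wave crosses $[a,b]$. For a wave with velocity $c$ and any $z,z'\in[a,b]$,
\[
(t-\tau)-z'/c\le t-z/c\le(t+\tau)-z'/c.
\]
So the part of its profile that is present during a time interval $[t_1,t_2]$ passes both the boundary and the interface during $[t_1-\tau,t_2+\tau]$. The $L^2$ norm of either trace on the larger interval therefore controls the other trace and the energy of the wave on the smaller one. The constants are uniform because $\zeta\in\cK$.

Let $T_1>0$, to be fixed below. Put $t_1:=2\tau$, $t_2:=T_1+2\tau$, $T:=T_1+4\tau$ and $\Lambda:=E(0)-E(T)$. We claim that
\begin{equation}\label{eq:obs}
\int_\tau^{T-\tau}\big(|u_I|^2+|y_I|^2\big)\,dt\le K\Lambda.
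\end{equation}
If $|R|<1$, Lemma~\ref{lem:bal} bounds the squared $L^2(0,T)$ norms of all boundary traces by $K\Lambda$, and \eqref{eq:obs} follows. In the other case it bounds the trace $x(b)$, and hence $x(l^+)$. By (B2), the linear map $u_I\mapsto x(l^+)$ is injective for each $v$. As $V(\cK)$ is compact, $|u_I|+|y_I|\le K|x(l^+)|$, which gives \eqref{eq:obs} again.

From \eqref{eq:obs} we obtain $H(t_2)\le K\Lambda$ and $\int_{t_1}^{t_2}|e_l|\,dt\le K\Lambda$. Let $\hat\zeta$ solve the unforced equation with $\hat\zeta(t_1)=\zeta(t_1)$. It stays in $\cK$, and Gr\"onwall's lemma gives $|\zeta(t_2)-\hat\zeta(t_2)|\le K\Lambda$. Fix $T_1$ with $2K_1^3e^{-\omega T_1}\le\frac12$. Then (B1) yields
\[
H_I(\zeta(t_2))\le\tfrac12H_I(\zeta(t_1))+K\Lambda^2.
\]
Since $\Lambda\le E_0$, it follows that
\[
E(T)\le E(t_2)\le\tfrac12E(0)+K\big(E(0)-E(T)\big).
\]
Thus $E(T)\le\frac{K+1/2}{K+1}E(0)$. Iteration and the monotonicity of $E$ complete the proof. \qed
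\end{proof}

\section{Example: Acoustic Waveguides with a Movable Membrane}
\label{sec:example}

We take the waveguides of \cite{KMMW} with constant material parameters and let the membrane move. Let $c_\pm$ be the sound speeds and $Z_\pm$ the impedances. Then $n=2$ and
\[
P_1=\begin{bmatrix}0&-1\\-1&0\end{bmatrix},\qquad \cQ^\pm=\dg(c_\pm Z_\pm,\ c_\pm/Z_\pm).
\]
Moreover $C=\dg(c_-,-c_+)$, $D=-C$, and we take $\cV=\{|v|<\min(c_-,c_+)\}$. The flux consists of the fluid velocity $\cN_1$ and the pressure $\cN_2$. If $w$ and $\tilde w$ are the waves that travel to the right and to the left, then $\cN_1=(w-\tilde w)/\sqrt{Z_\pm}$ and $\cN_2=\sqrt{Z_\pm}\,(w+\tilde w)$.

The stationary interface condition of \cite{KMMW} is
\[
f_I=\cN_1(l^-)=\cN_1(l^+),\qquad e_I=\cN_2(l^-)-\cN_2(l^+),\qquad f_I=re_I.
\]
The value $r=0$ describes an impermeable wall, and $0<r<\infty$ a permeable membrane. We also allow $r=\infty$, meaning $e_I=0$, which is direct contact of the media. Solving for the outgoing waves gives
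\[
S_0=\begin{bmatrix}\rho_-&\tau\\ \tau&\rho_+\end{bmatrix},\qquad \rho_\pm=1-\theta Z_\pm,\qquad \tau=\theta\sqrt{Z_-Z_+},
\]
where $\theta=2r/(1+r(Z_-+Z_+))$, and $\theta=2/(Z_-+Z_+)$ for $r=\infty$.

\begin{proposition}\label{prop:ac}
For the laws \eqref{eq:fixed} and \eqref{eq:comoving}, the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $r=0$, then $s_*=\frac14$.
\item If $0<r<\infty$, then $s_*=\frac12$ for \eqref{eq:comoving}. The same is true for \eqref{eq:fixed}, provided that $c_-\rho_+\ne c_+\rho_-$.
\item Let $r=\infty$. Then $s_*=\frac12$ if $Z_-\ne Z_+$. If $Z_-=Z_+$, then $s_*=\frac14$ for $c_-\ne c_+$ and $s_*=0$ for $c_-=c_+$.
\end{enumerate}
\end{proposition}

\begin{proof}
The off-diagonal entries in \eqref{eq:fixed} and \eqref{eq:comoving} are, respectively,
\[
F_{12}=\tau\Big(\frac{\rho_+}{c_+}-\frac{\rho_-}{c_-}\Big),\qquad M_{12}(v)=\tau\Big(\frac{\rho_-}{c_-+v}-\frac{\rho_+}{c_+-v}\Big).
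\]
The latter vanishes identically only if $\tau=0$ or $\rho_-=\rho_+=0$. For $0<r<\infty$ we have $\tau>0$ and $\rho_-+\rho_+>0$, which proves (ii). For $r=\infty$ we have $\rho_-=-\rho_+=(Z_+-Z_-)/(Z_++Z_-)$, which proves the first part of (iii).

In the remaining cases $F$ is diagonal. For $r=0$, the pair $(\chi_1,\chi_2)$ for the two laws is
\[
\Big(\frac{-2}{c_--v},\ \frac{2}{c_++v}\Big)\qquad\text{and}\qquad\Big(\frac{2}{c_-+v},\ \frac{-2}{c_+-v}\Big).
\]
For $r=\infty$ and $Z_-=Z_+$, it is $c_+-c_-$ times
\[
\Big(\frac{-1}{c_+(c_--v)},\ \frac{-1}{c_-(c_++v)}\Big)\qquad\text{and}\qquad\Big(\frac{1}{c_-(c_+-v)},\ \frac{1}{c_+(c_-+v)}\Big).
\]
In each pair the two functions have different poles, so they are linearly independent. \qed
\end{proof}

\textbf{Well-posedness.} Take $0<r<\infty$, the co-moving law, and the suspension \eqref{eq:msd} with $d_0,k_0>0$. Every piecewise $H^{1/2}$ state with energy below $E_*$ has exactly one global solution. On the other hand, there are states arbitrarily close to the equilibrium, H\"older continuous with every exponent below $\frac12$, from which the membrane can move in two different ways.

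\textbf{Exponential stability.} Impose the boundary conditions of \cite{KMMW}, namely $\cN_2(a)=0$ and $\cN_2(b)=R_b\cN_1(b)$ with $R_b>0$. The power leaving through the boundary is $R_b\cN_1(b)^2\ge k|x(b)|^2$. If $x(l^+)=0$, then $f_I=0$, and $e_I=0$ because $r>0$. So $\cN-vx$ vanishes at $l^-$, and $x(l^-)=0$ since $v$ is not a wave velocity. Thus (B2) holds. By Theorem~\ref{thm:stab}, all solutions with energy below $E_*$ decay exponentially, including those that are not determined by their initial state.

\section{Conclusions and Open Problems}
\label{sec:concl}

For a subsonic inertial interface between homogeneous media, passivity of the displacement port gives the energy balance, global existence below $E_*$ and, with damping, exponential stability. Uniqueness depends on a different property, namely how the force couples waves that arrive with different velocities. Half a derivative is needed if they interfere. A quarter of a derivative is needed if only their order of arrival matters. Finite energy suffices in the remaining cases.

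Three situations are not covered. For space-dependent $\cQ^\pm$, which \cite{KMMW} allows, backscattering adds a memory term to \eqref{eq:red}. We expect the same thresholds for smooth coefficients, but have not proved this. An interface without inertia is excluded by (A2). Finally, above $E_*$ the interface may reach the boundary or a characteristic speed, and the model would need further conditions to be continued.

\begin{thebibliography}{99}

\bibitem{LZM} Y.~Le Gorrec, H.~Zwart, B.~Maschke, Dirac structures and boundary control systems associated with skew-symmetric differential operators, SIAM J. Control Optim. 44 (2005) 1864--1892.

\bibitem{JZ} B.~Jacob, H.~Zwart, Linear Port-Hamiltonian Systems on Infinite-dimensional Spaces, Birkh\"auser, Basel, 2012.

\bibitem{RZL} H.~Ram\'irez, H.~Zwart, Y.~Le Gorrec, Stabilization of infinite dimensional port-Hamiltonian systems by nonlinear dynamic boundary control, Automatica 85 (2017) 61--69.

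\bibitem{DM} M.~Diagne, B.~Maschke, Port Hamiltonian formulation of a system of two conservation laws with a moving interface, Eur. J. Control 19 (2013) 495--504.

\bibitem{KMMW} A.~Kilian, B.~Maschke, A.~Mironchenko, F.~Wirth, Infinite-dimensional port-Hamiltonian systems with a stationary interface, arXiv:2301.08967.

\bibitem{KMMW23} A.~Kilian, B.~Maschke, A.~Mironchenko, F.~Wirth, A case study of port-Hamiltonian systems with a moving interface, arXiv:2302.03344.

\bibitem{LY} T.-T.~Li, W.-C.~Yu, Boundary Value Problems for Quasilinear Hyperbolic Systems, Duke University Mathematics Series V, 1985.

\bibitem{IL} T.~Iguchi, D.~Lannes, Hyperbolic free boundary problems and applications to wave-structure interactions, Indiana Univ. Math. J. 70 (2021) 353--464.

\bibitem{DA} B.~D'Acunto, The moving load on a string as free boundary problem, Quart. Appl. Math. 45 (1987) 201--204.

\bibitem{FLT} L.~Frolov, S.~Leigh, A.~S.~Tahvildar-Zadeh, Joint evolution of a Lorentz-covariant massless scalar field and its point-charge source in one space dimension, arXiv:2307.03149.

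\bibitem{DLN} G.~Dal Maso, G.~Lazzaroni, L.~Nardini, Existence and uniqueness of dynamic evolutions for a peeling test in dimension one, J. Differential Equations 261 (2016) 4897--4923.

\bibitem{Br} A.~Bressan, Unique solutions for a class of discontinuous differential equations, Proc. Amer. Math. Soc. 104 (1988) 772--778.

\bibitem{Do} H.~Doss, Liens entre \'equations diff\'erentielles stochastiques et ordinaires, Ann. Inst. H. Poincar\'e Sect. B 13 (1977) 99--125.

\bibitem{Su} H.~J.~Sussmann, On the gap between deterministic and stochastic ordinary differential equations, Ann. Probab. 6 (1978) 19--41.

\bibitem{Da} A.~M.~Davie, Differential equations driven by rough paths: an approach via discrete approximation, Appl. Math. Res. Express (2008), abm009.

\bibitem{LM} J.-L.~Lions, E.~Magenes, Non-Homogeneous Boundary Value Problems and Applications, Vol.~I, Springer, Berlin, 1972.

\end{thebibliography}

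\end{document}
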